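\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{Reconstruction of Training Data from the Final Weights of Neural Networks in the Mean Field Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A trained neural network is usually released without its initialization, gradients or checkpoints, and it is not at a stationary point. We prove that its training set can nevertheless be reconstructed in polynomial time, if the first layer is polynomially wide, has a Gaussian initialization and is trained for a bounded time in the mean field regime. The algorithm reads only the final weights, to inverse polynomial precision. The result allows any depth and any loss, provided that no example's total gradient signal is negligible. It covers generic datasets whose size is any fixed power of the input dimension.

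For two-layer tanh and sigmoid networks, we also show that the mean field law of the final weights determines the entire training history: the number of steps, every minibatch and every gradient coefficient. Both results rest on an expansion of the moment generating function of the trained biases.
\end{abstract}

\section{Introduction}

Data reconstruction is the problem of recovering training examples from the weights of a model. The experiments of \cite{haim} showed that the final weights of a neural network can be enough for this purpose. It has remained open whether an efficient algorithm provably succeeds from the final weights alone, after a finite amount of training during which the features move.

Most existing guarantees give the algorithm a reference point. In \cite{wang}, a batch of size up to about $d^{1/4}$ in dimension $d$ is recovered from one gradient taken at known weights. The method of \cite{spear} is exact, but it also uses a gradient and takes time exponential in the batch size. The work \cite{loo} treats infinitely wide networks in the lazy regime with a known initialization, and \cite{iurada} proves identifiability results for known random features. Attacks on several training steps \cite{fedavg,ghosh} use both endpoints of the trajectory and are evaluated empirically. Another line of work replaces the reference point with optimality conditions, which describe the limit of infinitely long training \cite{haim,smorodinsky,shen}; see also \cite{decay} on the role of weight decay.

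Here we assume neither a reference point nor an optimality condition. We work in the mean field (MF) regime \cite{mei,chizat}, where a typical neuron moves by a distance of order one along a nonlinear trajectory. We see where each neuron ends and do not know where it started. Our main result is that polynomial width, precision and time suffice to recover all training inputs, even when there are many more inputs than dimensions. To our knowledge, this is the first guarantee of this kind. Our second result concerns whether two training histories can lead to the same model, a question raised for unlearning and for proofs of training data \cite{thudi,choi} and studied for a single step in \cite{baluta}. For two-layer networks in the MF limit, we show that different histories of any lengths give different distributions of neurons.

The key is to examine neurons with very negative biases. These respond almost linearly to the training data, however nonlinear the rest of the dynamics is. Those for which the linear approximation is accurate enough are too rare to occur at polynomial width. We show that their response can be extrapolated from neurons that do occur.

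Several ingredients come from earlier work. Freezing the training trajectory and letting it act on an arbitrary neuron is a device from global convergence proofs \cite{chizat}; as in \cite{pham}, we apply it jointly to incoming and outgoing weights that have full support. Hermite moments and tensor decomposition were used for reconstruction in \cite{wang}. Rarely active neurons are exploited in \cite{fowl,boenisch}, where the attacker chooses the weights and observes gradients. Our extrapolation formula is of the classical Richardson type.

\paragraph*{Organization.}
Section \ref{sec:setup} introduces the network and its MF law. Section \ref{sec:main} states and proves the two results for the MF law (Theorems \ref{thm:main} and \ref{thm:history}). Section \ref{sec:finite} derives the guarantee for networks of polynomial width (Theorem \ref{thm:finite}).

\paragraph*{Notations.}
Constants $K$ depend only on the activation $\varphi$ and an integer $\ell$ introduced below. Constants $C$ may also depend on the training length $\tau$. Both can vary between occurrences unless they carry a subscript. The Euclidean norm is $|\cdot|$, and $\ip{\cdot}{\cdot}$ is extended bilinearly to complex vectors. For a multi-index $I$, $\He_I$ is the product Hermite polynomial, so that $\E[e^{\ip{w}{x}}\He_I(w)]=e^{|x|^2/2}x^I$ for a standard Gaussian $w$.

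\section{Neural networks and the mean field law}\label{sec:setup}

\subsection{Neural network}

We consider a network with $N$ neurons in its first layer:
\[
\hat y(x)=F(H(x);\vartheta),\qquad H(x)=\frac1N\sum_{j=1}^N v_j\,\varphi(b_j+\ip{w_j}{x})\in\R^m .
\]
Neuron $j$ has parameters $\theta_j=(b_j,w_j,v_j)\in\R\times\R^d\times\R^m$, initialized independently from the standard Gaussian law $\gamma$. The map $F$ represents the remaining layers, whose parameters $\vartheta$ may be trained by any rule. A two-layer network has $m=1$ and $F(H)=H$.

The training set $(x_\mu,y_\mu)_{\mu\le n}$ is fixed, with $|x_\mu|\le1$. At step $k=0,\dots,T-1$ of stochastic gradient descent (SGD), with minibatch $\mathcal B_k\subseteq\{1,\dots,n\}$, learning rate $\epsilon_k$ and loss $\mathcal L$, example $\mu$ sends to the first layer the \emph{signal}
\[
\eta_{k\mu}=-\frac{\epsilon_k\mathbf 1\{\mu\in\mathcal B_k\}}{|\mathcal B_k|}\,\nabla_H\mathcal L\big(y_\mu,F(H(x_\mu);\vartheta)\big)\in\R^m,
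\]
evaluated at the current parameters. In the MF scaling, each neuron $(b,w,v)$ is then updated by
\begin{equation}\label{eq:sgd}
(b,w)\leftarrow(b,w)+\sum_\mu\ip{\eta_{k\mu}}{v}\,\varphi'(h_\mu)\,(\kappa,x_\mu),\qquad
v\leftarrow v+\sum_\mu\eta_{k\mu}\,\varphi(h_\mu),
\end{equation}
where $h_\mu=b+\ip{w}{x_\mu}$ and both updates use the old values. The number $\kappa\in(0,1]$ is the relative learning rate of the biases. Two values arise naturally. A common learning rate in the coordinates above gives $\kappa=1$. With inputs of norm up to $\sqrt d$ and weights of initial variance $1/d$, a common learning rate for the first layer's weights and biases gives $\kappa=1/d$ after rescaling.

\subsection{Mean field law}

Any array $\eta=(\eta_{k\mu})$ defines, through the $T$ steps of \eqref{eq:sgd}, a \emph{neuron map} $\Phi_\eta$ from initial to final parameters. The \emph{MF law} $\rho_\eta$ is the law of $\Phi_\eta(\theta)$ for $\theta\sim\gamma$. We call
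\[
\|\eta\|=\sum_{k,\mu}|\eta_{k\mu}|\qquad\text{and}\qquad\bar\eta_\mu=\sum_k\eta_{k\mu}
\]
the \emph{length} of training and the \emph{imprint} of example $\mu$, respectively.

In the network, $\theta_j(T)=\Phi_\eta(\theta_j(0))$ holds exactly, with an array $\eta$ that depends on all the neurons. We treat $\eta$ as deterministic in Section \ref{sec:main} and handle this dependence in Section \ref{sec:finite}.

\section{Reconstruction from the mean field law}\label{sec:main}

\subsection{Main results: training data and training history}

\begin{assumption}\label{ass}
Fix $\tau\ge1$ and an integer $\ell\ge1$. Let $\Lambda\ge\max\{n,d,m,T,1/\kappa,C_0\}$, where $C_0=C_0(\varphi,\ell,\tau)$ is sufficiently large.
\begin{enumerate}
\item Regularity: $\varphi'$ is bounded and Lipschitz.
\item Exponential tail: For all sufficiently negative $h$,
\[
\varphi(h)=\varphi_\infty+h^r s(e^{\alpha h}),
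\]
where $\varphi_\infty\in\R$, $\alpha>0$, $r\in\{0,1\}$, and $s$ is analytic near $0$ with $s(0)=0\ne s'(0)$.
\item Biases: One of the following holds.
\begin{itemize}
\item Case 1 (bounded activation): $\varphi$ is bounded and $\Lambda\ge C_0^m$.
\item Case 2 (slow biases): $\kappa\le\kappa_*$, for a sufficiently small $\kappa_*=\kappa_*(\varphi,\tau)>0$.
\end{itemize}
\item Data: The matrix with the $n$ columns $(1,x_\mu)^{\otimes\ell}$ has $n$-th singular value at least $1/\Lambda$.
\end{enumerate}
We call $\eta$ \emph{admissible} if $\|\eta\|\le\tau$ and $|\bar\eta_\mu|\ge1/\Lambda$ for every $\mu$.
\end{assumption}

The first two conditions hold for tanh, sigmoid, softplus and ELU with $r=0$, and for SiLU and Mish with $r=1$. Case 1 is intended for a bounded $m$, as in two-layer networks. Case 2 allows a polynomially wide second layer, and it holds for $\kappa=1/d$ once $d$ is large. By diagonal dominance, the fourth condition holds for unit inputs with $|\ip{x_\mu}{x_{\mu'}}|^\ell\le1/(2n)$ for $\mu\neq\mu'$. In particular, it holds with high probability for $n=d^a$ uniform points on the sphere if $\ell>2a$.

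The length condition says that training lasts for a bounded MF time, and $\tau$ need not be small. The imprint condition excludes examples whose signals are negligible or cancel. Corollary \ref{cor:logistic} verifies both for two-layer classification.

\begin{thm}\label{thm:main}
Under Assumption \ref{ass}, there are a constant $K_0=K_0(\varphi,\ell)$, an explicit family $\mathcal F$ of at most $\Lambda^{K_0}$ functions, and a randomized algorithm with running time $\Lambda^{K_0}$, such that:
\begin{itemize}
\item Each $f\in\mathcal F$ is bounded by $\Lambda^{K_0}$ and is $\Lambda^{K_0}$-Lipschitz on $\{|\theta|\le2\Lambda^2\}$.
\item Let $\eta$ be admissible. Given the numbers $\int f\,d\rho_\eta$, $f\in\mathcal F$, to accuracy $\Lambda^{-K_0}$, the algorithm returns $n$ and all pairs $(x_\mu,\bar\eta_\mu)$ to accuracy $1/\Lambda$, up to permutation, with probability at least $1-1/(2\Lambda)$.
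\end{itemize}
The family and the algorithm depend only on $\varphi,\ell,\tau,\kappa,d,m$ and $\Lambda$.
\end{thm}

The algorithm does not know the initialization, the loss, the learning rates $\epsilon_k$, the minibatches or the later layers. The exponent $K_0$ does not depend on $\tau$, but it is large, and our bound on $C_0$ is not polynomial in $\tau$. The proof needs Gaussian initial biases and does not cover ReLU or GELU.

Our second result is qualitative and needs no condition on length, imprints or singular values. Let $m=1$, and record step $k$ as the signed measure $\pi_k=\sum_\mu\eta_{k\mu}\delta_{x_\mu}$. A \emph{history} on a set $\mathcal X$ is a finite sequence of non-zero, finitely supported signed measures on $\mathcal X$.

\begin{thm}\label{thm:history}
Let $m=1$ and let $\varphi$ be tanh or the sigmoid. Let $\mathcal X$ be a subset of the unit ball with $\kappa+\ip{x}{x'}>0$ for all $x,x'\in\mathcal X$. Then two histories on $\mathcal X$ that have the same MF law are equal.
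\end{thm}

The condition on $\mathcal X$ holds for inputs with non-negative coordinates, and for the open unit ball when $\kappa=1$. The theorem rules out exact unlearning by gradient steps in the MF limit. Once an example has sent a non-zero signal, no finite sequence of further descent or ascent steps, on any data in $\mathcal X$ with any labels, yields the law of a network trained without it.

We now describe the idea of the proofs. A neuron with initial bias $b\ll0$ has a displacement that is a power series in $e^{\alpha b}$. The first-order term is a sum over the training examples. Weighting the neurons by $e^{\lambda b-\lambda^2/2}$ with $\lambda\ll0$ selects this region. We can only weight by the \emph{final} bias, but this still gives an expansion
\[
\text{weighted average}\;\approx\;\sum_{i=0}^pP_i(\lambda)e^{\alpha i\lambda}
\]
with polynomials $P_i$, and $P_1$ contains moments of the training set. To make the terms $i\ge2$ negligible we would need $|\lambda|$ of order $\log\Lambda$. Since the weights have second moment about $e^{\lambda^2}$, this would take a superpolynomial number of neurons. Instead we cancel these terms by finite differences in $\lambda$. Taking both $p$ and $|\lambda|$ of order $\sqrt{\log\Lambda}$ then makes the error polynomially small and the variance only polynomially large. For Theorem \ref{thm:history}, we show that the full expansion determines the neuron map, from which the steps can be removed one at a time.

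\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
There are four steps. The first two use only $\|\eta\|\le\tau$, the first two conditions of Assumption \ref{ass}, and that $\varphi$ is bounded or $\kappa\le\kappa_*$. In these two steps, $\lambda\le-1$, $Q(w,v)$ is a monomial, and $C$ may depend on its degree. Let
\[
\chi(v)=e^{-\nu\ip{v}{v}/2},\qquad\Omega_\lambda(\theta)=e^{\lambda b-\lambda^2/2}\chi(v),\qquad M_Q(\lambda)=\int\Omega_\lambda Q\,d\rho_\eta .
\]
In Case 2 we take $\nu=0$. In Case 1, $\nu=\nu(\varphi,\tau)$ is chosen in Step 2.

\paragraph*{Step 1: A power series for the neuron map.}
Let $S_k=\varphi_\infty\sum_{k'<k}\sum_\mu\eta_{k'\mu}$ and $S=S_T$, so that $|S_k|\le K\tau$. For an initial point $\theta=(b,w,v)$, define
\[
X=\max_\mu|\ip{w}{x_\mu}|,\qquad U=\frac1\tau\sum_{k,\mu}|\eta_{k\mu}|\,|\ip{w}{x_\mu}|,\qquad Y=\frac1\tau\sum_{k,\mu}|\ip{\eta_{k\mu}}{v}| .
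\]
For standard Gaussian $(w,v)$ and $t\ge0$, a union bound and Jensen's inequality give
\begin{equation}\label{eq:mgf}
\E e^{tX}\le2ne^{t^2/2},\qquad\E e^{tU}\le2e^{t^2/2},\qquad\E e^{tY}\le2e^{t^2/2}.
\end{equation}

We introduce a complex variable $z$ that stands for $e^{\alpha b}$. Define $D_k(z)=(D_k^b,D_k^w,D_k^v)$ by $D_0=0$ and
\begin{align*}
h_\mu&=b+D_k^b+\ip{w+D_k^w}{x_\mu},\qquad e_\mu=z\,e^{\alpha(h_\mu-b)},\\
(D_{k+1}^b,D_{k+1}^w)&=(D_k^b,D_k^w)+\sum_\mu\ip{\eta_{k\mu}}{v+S_k+D_k^v}\,\big[r\,s(e_\mu)+\alpha h_\mu^re_\mu s'(e_\mu)\big]\,(\kappa,x_\mu),\\
D_{k+1}^v&=D_k^v+\sum_\mu\eta_{k\mu}\,\big[h_\mu^rs(e_\mu)\big].
\end{align*}
Let $R=C_1|\lambda|(1+Y)(1+|b|+X)e^{\alpha X}$ with $C_1$ large. We claim that on $|z|\le1/R$, every $D_k$ is holomorphic and
\begin{equation}\label{eq:small}
|D_k^b|,\ |D_k^w|,\ |D_k^v|\le1/|\lambda|,\qquad|\ip{v}{D_k^v}|\le1 .
\end{equation}
Suppose that this holds up to step $k$. At each of these steps, $|e_\mu|\le|z|e^{\alpha(X+2)}\le e^{2\alpha}/C_1$ lies in a small disc on which $s$ is analytic. Both square brackets are therefore bounded by
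\[
\beta=K(1+|b|+X)e^{\alpha X}|z|\le\frac{K}{C_1|\lambda|(1+Y)} .
\]
Summing over the steps gives $|D_{k+1}^v|\le\tau\beta$, $|\ip{v}{D_{k+1}^v}|\le\tau Y\beta$ and $|D_{k+1}^b|,|D_{k+1}^w|\le\tau(Y+K\tau+1)\beta$. This proves the claim for large $C_1$.

Write $D=D_T$. If $z=e^{\alpha b}\le1/R$, then $e_\mu=e^{\alpha h_\mu}$ is small, so the tail formula for $\varphi$ applies at every $h_\mu$. The recursion then coincides with \eqref{eq:sgd}, and
\begin{equation}\label{eq:series}
\Phi_\eta(\theta)=(b,w,v+S)+D(e^{\alpha b}).
\end{equation}

Next consider
\[
G(z)=e^{\lambda D^b(z)}\,(\chi Q)\big(w+D^w(z),\,v+S+D^v(z)\big)=\sum_{i\ge0}G_iz^i .
\]
Let $\bar Q$ be obtained from $Q$ by replacing each factor $u$ with $1+|u|$. By \eqref{eq:small}, $|G|\le C\bar Q$ on $|z|\le1/R$. Cauchy's estimate gives
\begin{equation}\label{eq:cauchy}
|G_i|\le C\bar QR^i .
\end{equation}

Finally, $G_i$ is a polynomial of degree at most $i$ in $\lambda$ and at most $ri$ in $b$. The first assertion holds because $D(0)=0$ and $D$ does not depend on $\lambda$. For the second, consider the ring of power series whose $z^i$ coefficient is a polynomial of degree at most $ri$ in $b$. It contains $z$ and $b^rz$, and substituting elements without constant term into a power series gives another element. Each square bracket above is a combination of $z$ and $b^rz$ with coefficients in this ring. By induction, the entries of $D_k$ lie in the ring, and so does $G$.

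\paragraph*{Step 2: Expansion of the moment generating function.}
Let $\E_\lambda$ denote the expectation with $b=\lambda+\xi$ and $(\xi,w,v)\sim\gamma$. Writing $\theta_k=(b_k,w_k,v_k)$ for the trajectory \eqref{eq:sgd} started at $\theta$, we have
\[
M_Q(\lambda)=\E_\lambda[G^*],\qquad G^*=e^{\lambda(b_T-b)}(\chi Q)(w_T,v_T).
\]
A Gaussian shift in $b$ and the degree bounds of Step 1 show that $\E_\lambda[G_ie^{\alpha ib}]=P_i(\lambda)e^{\alpha i\lambda}$, where $P_i$ is a polynomial of degree at most $d_i=(r+1)i$. We claim that for every $p\ge0$,
\begin{equation}\label{eq:expansion}
\Big|M_Q(\lambda)-\sum_{i=0}^pP_i(\lambda)e^{\alpha i\lambda}\Big|\le Cn\,e^{\alpha(p+1)\lambda/2}\qquad\text{if }\lambda\le-K_1(p+1)-C .
\end{equation}

Let $\Xi=2Re^{\alpha b}$. On $\{\Xi\le1\}$ we have $G^*=G(e^{\alpha b})$ by \eqref{eq:series}, and by \eqref{eq:cauchy} the terms $i>p$ contribute at most $C\bar Q\,\Xi^{p+1}$. On $\{\Xi>1\}$, the terms $i\le p$ obey the same bound. The left-hand side of \eqref{eq:expansion} is thus at most
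\begin{equation}\label{eq:two}
C\big(\E_\lambda\Xi^{2(p+1)}\big)^{1/2}+\big(\E_\lambda|G^*|^2\big)^{1/2}\,\mathbb P_\lambda(\Xi>1)^{1/2}.
\end{equation}
For $|\lambda|\ge C$ we have $\Xi\le\exp\big(3\alpha\lambda/4+(1+\alpha)(|\xi|+X+Y)\big)$. By \eqref{eq:mgf} and independence,
\[
\E_\lambda\Xi^t\le8n\exp\big(3\alpha t\lambda/4+K_2t^2\big),\qquad K_2=\tfrac32(1+\alpha)^2 .
\]
Taking $t=2(p+1)$ bounds the first term of \eqref{eq:two} as required, provided $K_1\ge8K_2/\alpha$. Taking $t=\alpha|\lambda|/(4K_2)$ gives
\[
\mathbb P_\lambda(\Xi>1)\le8ne^{-4c\lambda^2},\qquad c=\alpha^2/(32K_2).
\]
It remains to control the neurons that training pushes to very negative biases. We show that
\begin{equation}\label{eq:second}
\E_\lambda|G^*|^2\le Ce^{2c\lambda^2}\qquad\text{for all }\lambda\le-1 .
\end{equation}
The second term of \eqref{eq:two} is then at most $Cne^{-c\lambda^2}$, and \eqref{eq:expansion} follows with $K_1=\alpha/(2c)$.

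Since $\varphi'$ is bounded, \eqref{eq:sgd} gives
\[
|\theta_{k+1}-\theta_k|\le K\sum_\mu\Big(|\ip{\eta_{k\mu}}{v}|+|\eta_{k\mu}|\big(1+|b|+|\ip{w}{x_\mu}|+|\theta_k-\theta|\big)\Big).
\]
By Gr\"onwall's inequality and the update for the bias, there is $C_2=C_2(\varphi,\tau)$ with
\begin{equation}\label{eq:gronwall}
\max_k|\theta_k-\theta|\le C_2(1+|b|+U+Y),\qquad|b_T-b|\le\kappa C_2(1+|b|+U+Y).
\end{equation}
Hence $\E_\lambda Q(w_T,v_T)^4\le C|\lambda|^{4\deg Q}$. By the Cauchy--Schwarz inequality, \eqref{eq:second} follows once we prove
\begin{equation}\label{eq:fourth}
\E_\lambda\big[e^{4\lambda(b_T-b)}\chi(v_T)^4\big]\le Ce^{2c\lambda^2}.
\end{equation}
In Case 1, $|v_k-v_T|\le K\tau$ for all $k$, so $|b_T-b|\le K_3\tau(|v_T|+\tau)$. With $\nu=2K_3^2\tau^2/c$, the integrand is at most
\[
\exp\big(4K_3\tau^2|\lambda|+4K_3\tau|\lambda||v_T|-2\nu|v_T|^2\big)\le\exp\big(4K_3\tau^2|\lambda|+c\lambda^2\big)\le Ce^{2c\lambda^2}.
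\]
In Case 2, put $t=4\kappa C_2|\lambda|$. By \eqref{eq:gronwall} and \eqref{eq:mgf}, the expectation is at most $8\exp(2t|\lambda|+3t^2/2)$, which is at most $8e^{2c\lambda^2}$ if $\kappa_*$ is small. This proves \eqref{eq:fourth}, and hence \eqref{eq:expansion}.

By linearity, \eqref{eq:expansion} extends to polynomials $Q$. Let $a_i(Q)$ be the coefficient of $\lambda^{d_i}$ in $P_i$. Only the term $\lambda b^r$ of $G_1$ contributes to $a_1(Q)$, and it comes from the $z$ coefficient of $D^b$. Reading this off the recursion, we obtain
\begin{align}
a_0(Q)&=\E\big[(\chi Q)(w,v+S)\big],\label{eq:a0}\\
a_1(Q)&=\kappa\alpha s'(0)e^{\alpha^2/2}\sum_{k,\mu}\E\big[\ip{\eta_{k\mu}}{v+S_k}\,e^{\alpha\ip{w}{x_\mu}}\,(\chi Q)(w,v+S)\big].\label{eq:a1}
\end{align}

\paragraph*{Step 3: Extrapolation.}
From now on, $Q$ is either $\He_I(w)$ or a coordinate of $v\,\He_I(w)$, with $|I|\le2\ell+1$. Each such $Q$ is a combination of at most $K$ monomials with coefficients at most $K$. Given a constant $L=L(\varphi,\ell)$, to be chosen in Step 4, we compute $a_0(Q)$ and $a_1(Q)$ to accuracy $\Lambda^{-L}$.

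Let $p\ge2$ and $g(\lambda)=\sum_{i\le p}P_i(\lambda)e^{\alpha i\lambda}$. Let $\mathsf E$ be the shift $(\mathsf Eg)(\lambda)=g(\lambda-1/p)$, and let $\zeta_i=e^{-\alpha i/p}$. For a polynomial $P$,
\[
(\mathsf E-\zeta_i)\big[P(\lambda)e^{\alpha i\lambda}\big]=\zeta_i\big(P(\lambda-1/p)-P(\lambda)\big)e^{\alpha i\lambda},
\]
so this operator lowers the degree of $P$. For $j\in\{0,1\}$ it follows that
\begin{equation}\label{eq:extract}
(\mathsf E-\zeta_j)^{d_j}\prod_{i\ne j}(\mathsf E-\zeta_i)^{d_i+1}g(\lambda)
=a_j(Q)\,e^{\alpha j\lambda}\;d_j!\,\Big(-\frac{\zeta_j}{p}\Big)^{d_j}\prod_{i\ne j}(\zeta_j-\zeta_i)^{d_i+1},
\end{equation}
where the products run over $0\le i\le p$. The operator on the left is a polynomial in $\mathsf E$ of degree at most $(p+1)^2$, and the absolute values of its coefficients sum to at most $2^{(p+1)^2}$. On the right, $\alpha e^{-\alpha}|i-j|/p\le|\zeta_j-\zeta_i|\le1$ and $d_i+1\le2p+1$. Therefore
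\[
\prod_{i\ne j}|\zeta_j-\zeta_i|^{d_i+1}\ge\Big((\alpha e^{-\alpha})^p\,\frac{(p-1)!}{p^p}\Big)^{2p+1}\ge e^{-Kp^2}.
\]
Evaluate \eqref{eq:extract} at $\lambda=-B$. This expresses $a_j(Q)$ as an explicit combination of at most $(p+1)^2+1$ values of $g$ at nodes in $[-B-3p,-B]$, with coefficients whose absolute values sum to at most $e^{K_4p^2+\alpha B}$.

Take $p=\lceil\sqrt{(L+3)\log\Lambda}\rceil$ and $B=K_5p$, with $K_5$ large. Since $\Lambda\ge C_0$, \eqref{eq:expansion} applies at all the nodes. Replacing $g$ with $M_Q$ causes an error of at most
\[
Cn\exp\big(K_4p^2-\alpha(p-1)B/2\big)\le Cne^{-p^2}\le\Lambda^{-L-1}.
\]
Moreover $e^{K_4p^2+\alpha B}\le\Lambda^K$, and $e^{\lambda^2}\le\Lambda^K$ at every node. It thus suffices to know $M_Q$ at the nodes to accuracy $\Lambda^{-K}$.

We let $\mathcal F$ consist of the functions
\[
f=\min\{\Omega_\lambda,A\}\cdot\max\{-A,\min\{Q,A\}\}
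\]
for all nodes $\lambda$ and all $Q$ as above. We have $|\Omega_\lambda Q-f|\le(\Omega_\lambda^2|Q|+\Omega_\lambda Q^2)/A$ and $\Omega_\lambda^2\le e^{\lambda^2}\Omega_{2\lambda}$. Applying \eqref{eq:second} at $\lambda$ and $2\lambda$ gives
\[
\Big|M_Q(\lambda)-\int f\,d\rho_\eta\Big|\le Ce^{K\lambda^2}/A .
\]
This is small enough for $A=\Lambda^K$ with $K$ large. Since $|\nabla\log\Omega_\lambda|\le|\lambda|+\nu|v|$ and $\deg Q\le2\ell+2$, the family $\mathcal F$ has the stated bounds.

\paragraph*{Step 4: From the coefficients to the data.}
Let $\omega=1/(1+\nu)$. Weighting the law of $v+S$ by $\chi$ gives $Z$ times the law $\mathcal N(\omega S,\omega\,\mathrm{Id})$, where $Z=\omega^{m/2}e^{-\nu\omega|S|^2/2}$. We have $Z\ge C^{-m}\ge1/\Lambda$ in Case 1, and $Z=1$ in Case 2. By \eqref{eq:a0}, $a_0(1)=Z$ and $a_0(v)=Z\omega S$. By \eqref{eq:a1},
\[
a_1(v\,\He_I)-\omega S\,a_1(\He_I)=\kappa\,\alpha^{|I|+1}s'(0)e^{\alpha^2/2}\,Z\omega\sum_\mu e^{\alpha^2|x_\mu|^2/2}\,x_\mu^I\,\bar\eta_\mu .
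\]
All the coefficients $a_j(Q)$ are bounded by $C$. Hence we know every entry of the tensor
\[
\sum_\mu\mathbf p_\mu\otimes\mathbf p_\mu\otimes\mathbf q_\mu,\qquad\mathbf p_\mu=(1,x_\mu)^{\otimes\ell},\quad\mathbf q_\mu=e^{\alpha^2|x_\mu|^2/2}\,(1,x_\mu)\otimes\bar\eta_\mu,
\]
to accuracy $\Lambda^{K_6-L}$, where $K_6$ does not depend on $L$. The matrix $\sum_\mu\mathbf p_\mu(\mathbf p_\mu\otimes\mathbf q_\mu)^\top$ has rank $n$. Its $n$-th singular value is at least $\Lambda^{-3}$, because $|\sum_\mu c_\mu\mathbf p_\mu\otimes\mathbf q_\mu|^2\ge\Lambda^{-2}\sum_\mu c_\mu^2|\mathbf q_\mu|^2$ for all real $c_\mu$. For large $L$, thresholding the singular values therefore gives $n$.

We now use the stability of Jennrich's algorithm \cite[Theorem 2.3]{bcmv}, in the following form. There is a universal constant $K_7$ such that the following holds for every $\Gamma\ge2$. Suppose that the dimensions and the norms $|\mathbf p_\mu|,|\mathbf q_\mu|$ are at most $\Gamma$. Suppose also that the norms $|\mathbf q_\mu|$, the $n$-th singular value of $(\mathbf p_\mu)_\mu$ and the pairwise angles between the lines $\R\mathbf q_\mu$ are at least $1/\Gamma$. Then, given $n$ and the tensor to entrywise accuracy $\Gamma^{-K_7}$, a randomized algorithm returns all rank-one terms to accuracy $1/\Gamma$, in time $\Gamma^{K_7}$ and with probability at least $1-1/\Gamma$.

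Only the angle condition needs checking. The angle between two lines $\R\mathbf q_\mu$ is at least the angle between the corresponding lines $\R(1,x_\mu)$. The latter is at least $1/(K\Lambda)$, since otherwise two of the $\mathbf p_\mu$ would be too close to parallel for the data condition. We may thus take $\Gamma=\Lambda^K$ with $K$ large, and then choose $L$ large enough. Among the entries of the $\mu$-th rank-one term are those of $e^{\alpha^2|x_\mu|^2/2}\bar\eta_\mu$ and of $e^{\alpha^2|x_\mu|^2/2}x_\mu\otimes\bar\eta_\mu$. As $|\bar\eta_\mu|\ge1/\Lambda$, these give $x_\mu$ and then $\bar\eta_\mu$ to accuracy $1/\Lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:history}}

\begin{proof}
Consider two histories with the same MF law, and mark the quantities of the second with a tilde. List the inputs of both as $x_1,\dots,x_n$, and let $\tau\ge1$ bound both lengths. Steps 1 and 2 of the previous proof apply to both histories, with $r=0$ and the same $\chi$.

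\paragraph*{Step 1: The law determines the neuron map.}
For every polynomial $Q$, we have $P_i=\tilde P_i$ for all $i$. Otherwise, take the least $i$ at which they differ, apply \eqref{eq:expansion} with $p=2i+1$, and let $\lambda\to-\infty$ to get a contradiction. In particular $S=\tilde S$, since $\omega S=a_0(v)/a_0(1)$.

We show by induction that $D$ and $\tilde D$ have the same Taylor coefficients. Suppose that they agree below order $i\ge1$, and let $\Delta=(\Delta^b,\Delta^w,\Delta^v)$ be the difference at order $i$. Since $r=0$, the recursion shows that each entry of $\Delta$ is a finite linear combination of functions $v^je^{\ip{w}{u}}$, with $j\ge0$ and $u\in\R^d$. Put $f(w,v)=(\chi Q)(w,v+S)$. Then for all $\lambda$,
\[
0=P_i(\lambda)-\tilde P_i(\lambda)=e^{\alpha^2i^2/2}\,\E\big[\lambda\Delta^bf+\ip{\Delta^w}{\nabla_wf}+\Delta^v\partial_vf\big].
\]
Polynomials are dense in $L^2$ of a Gaussian measure. The coefficient of $\lambda$ therefore gives $\Delta^b=0$. After Gaussian integration by parts, the constant term gives
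\[
\ip{w}{\Delta^w}-\operatorname{div}_w\Delta^w+v\Delta^v-\partial_v\Delta^v=0
\]
identically. The functions $w^Iv^je^{\ip{w}{u}}$ are linearly independent, and terms with $|I|=1$ occur only in $\ip{w}{\Delta^w}$. Hence $\Delta^w=0$. We are left with $v\Delta^v=\partial_v\Delta^v$, which forces $\Delta^v=0$ because $\Delta^v$ is a polynomial in $v$.

By \eqref{eq:series}, the two neuron maps agree when $(w,v)$ lies in a bounded set and $b$ is sufficiently negative. Both maps are real analytic, so they agree everywhere.

\paragraph*{Step 2: The neuron map determines the history.}
Consider a non-empty history. After its first step, the pre-activation of an input $x$ is $b+\ip{w}{x}+vJ_x(b,w)$, where
\[
J_x(b,w)=\int\big(\kappa+\ip{x}{x'}\big)\,\varphi'(b+\ip{w}{x'})\,d\pi_0(x').
\]
As $b\to-\infty$, $e^{-\alpha b}J_x$ tends to $\alpha s'(0)\int(\kappa+\ip{x}{x'})e^{\alpha\ip{w}{x'}}d\pi_0(x')$. This is not the zero function, by the condition on $\mathcal X$ and the linear independence of exponentials. By analyticity, almost every $(b,w)$ satisfies $J_{x_\mu}(b,w)\ne0$ for all $\mu$.

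Fix such a pair and let $v\to+\infty$. Recall that $\varphi$ is bounded and that $\varphi'$ decays exponentially at both ends. By induction over the later steps, the pre-activation of $x_\mu$ remains $vJ_{x_\mu}+O(1)$, and each later step changes $(b,w)$ by $o(1)$ and $v$ by $O(1)$. Thus
\[
\lim_{v\to+\infty}\frac{b_T-b}{v}=\kappa\int\varphi'(b+\ip{w}{x})\,d\pi_0(x)\qquad\text{for almost every }(b,w).
\]
The right-hand side is continuous, and letting $b\to-\infty$ as before shows that it is not the zero function and determines $\pi_0$. For the empty history, the limit is zero.

Consequently, either both histories are empty or they have the same first step. The Jacobian of that step tends to the identity as $b\to-\infty$, so its image contains an open set. The neuron maps of the two remaining histories agree on this set, and hence everywhere. Induction on the number of steps finishes the proof.
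\end{proof}

\section{Connection to finite-width neural networks}\label{sec:finite}

We return to the network of Section \ref{sec:setup}. Its signals depend on the initialization, possibly in an unstable way through the later layers. We avoid analyzing this dependence by comparing the network with $\rho_\eta$ uniformly in $\eta$.

\begin{thm}\label{thm:finite}
Let Assumption \ref{ass} hold and let $N\ge N_0=\lceil\Lambda^{4K_0+10}\rceil$. There is a randomized algorithm with running time $\Lambda^K$ whose input is $\theta_1(T),\dots,\theta_{N_0}(T)$, each with an arbitrary error of norm at most $1/N_0$, and which has the following property with probability at least $1-1/\Lambda$. If the signals of the run are admissible, then it returns $n$ and all pairs $(x_\mu,\bar\eta_\mu)$ to accuracy $1/\Lambda$, up to permutation.
\end{thm}

\begin{proof}
The algorithm averages each $f\in\mathcal F$ over its input and applies Theorem \ref{thm:main}. We show that with probability at least $1-1/(2\Lambda)$, these averages are accurate to $\Lambda^{-K_0}$ simultaneously for all $\eta$ with $\|\eta\|\le\tau$.

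Since $1+d+m\le3\Lambda$, Gaussian concentration gives $\gamma(|\theta|>\Lambda)\le e^{-\Lambda^2/8}$. If $|\theta|\le\Lambda$, then by \eqref{eq:gronwall} its trajectory stays in the ball of radius $\Lambda^2$. On this ball, step $k$ is $(1+K\Lambda^2\sum_\mu|\eta_{k\mu}|)$-Lipschitz in the neuron and $K\Lambda^2$-Lipschitz in the signals. Hence $\eta\mapsto\Phi_\eta(\theta)$ has Lipschitz constant at most $K\Lambda^2e^{K\tau\Lambda^2}\le e^{\Lambda^3}$ with respect to $\|\cdot\|$.

The ball $\{\|\eta\|\le\tau\}$ has dimension $Tnm\le\Lambda^3$, so it has an $e^{-2\Lambda^3}$-net with at most $e^{3\Lambda^6}$ points. Fix a point of the net and $f\in\mathcal F$. By Hoeffding's inequality, the average of $f(\Phi_\eta(\theta))\mathbf 1\{|\theta|\le\Lambda\}$ over $\theta_1(0),\dots,\theta_{N_0}(0)$ is within $\Lambda^{K_0+4}/\sqrt{N_0}$ of its mean, except with probability $2e^{-\Lambda^8/2}$. We take a union bound, and also require that $|\theta_j(0)|\le\Lambda$ for all $j\le N_0$. The total failure probability is at most
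\[
2\Lambda^{K_0}e^{3\Lambda^6-\Lambda^8/2}+N_0e^{-\Lambda^2/8}\le1/(2\Lambda).
\]
Outside this event, for every $\|\eta\|\le\tau$, the computed average differs from $\int f\,d\rho_\eta$ by at most
\[
\Lambda^{K_0}\Big(\frac{\Lambda^4}{\sqrt{N_0}}+2e^{-\Lambda^3}+e^{-\Lambda^2/8}+\frac1{N_0}\Big)\le\Lambda^{-K_0}.
\]
The four terms account for sampling, the net, the truncation and the input error, in this order.
\end{proof}

Feature learning is essential to this guarantee. In the lazy scaling, the signals are of order $N^{-1/2}$, and the imprint condition is incompatible with $N\ge N_0$. In the MF scaling, admissibility is automatic for two-layer classification, which gives a statement with no hypothesis on the trajectory.

\begin{cor}\label{cor:logistic}
Consider a two-layer tanh or sigmoid network with $\kappa=1$, trained by SGD on the logistic loss with labels $y_\mu\in\{\pm1\}$ and $\sum_k\epsilon_k\le\tau$. Suppose that every example is used at least once, and that the data condition holds for some $\Lambda\ge\max\{n,d,T,C\}$ with $\epsilon_k\ge1/\Lambda$ for all $k$. If $N\ge\Lambda^K$, then with probability at least $1-1/\Lambda$, all inputs can be recovered to accuracy $1/\Lambda$, and all labels exactly, in time $\Lambda^K$ from the final weights alone.
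\end{cor}

\begin{proof}
For $\mu\in\mathcal B_k$,
\[
\eta_{k\mu}=\frac{\epsilon_k\,y_\mu}{|\mathcal B_k|\,\big(1+e^{y_\mu H(x_\mu)}\big)} .
\]
Hence $\|\eta\|\le\tau$, and every non-zero signal of example $\mu$ has the sign $y_\mu$. By Chebyshev's inequality, $N^{-1}\sum_j|v_j(0)|\le2$ with probability at least $1-1/N$. Since $|v_j(k)-v_j(0)|\le\tau$, we then have $|H|\le2+\tau$ throughout training. It follows that $|\bar\eta_\mu|\ge1/(Cn\Lambda)\ge\Lambda^{-3}$. Apply Theorem \ref{thm:finite} with $\Lambda^4$ in place of $\Lambda$, and read each label from the sign of the recovered imprint.
\end{proof}

\end{document}
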